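\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}

\title{\textbf{Computationally Efficient Shadow Tomography\\ with Fewer Samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time shadow tomography algorithm for $m$ arbitrary measurements specified by circuits. At additive error $\epsilon$ and constant confidence it uses $O(\ell^2\log^3 m/\epsilon^2)$ samples of a $d$-dimensional state, where $\ell=O(\log\log m+\log\min\{m,\epsilon^{-1}\log d\})$. The best previous bound in polynomial time is $O(\log^5 m/\epsilon^2)$. Ours never exceeds it, whatever the dimension, and saves a factor $(\log m/\ell)^2$. When the number of qubits and $1/\epsilon$ are polylogarithmic in $m$, the sample complexity is $O(\log^3 m\,(\log\log m)^2/\epsilon^2)$. One may replace $\log d$ by a known bound on the entropy deficit of the state, so for highly mixed states the saving holds in every dimension. The main idea is that a register of bounded entropy deficit cannot overfit a noisy prediction of its shadows. A very noisy prediction therefore suffices to hold it in place while all the observables are measured sharply.
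\end{abstract}

\section{Introduction}

A classical sample can be consulted any number of times. For this reason, $O(\epsilon^{-2}\log(m/\delta))$ samples determine the probabilities of $m$ events to within $\epsilon$, except with probability $\delta$. A quantum sample may be spoiled by the first question put to it. The quantum version of the task is Aaronson's \emph{shadow tomography} problem \cite{Aar18}:
\begin{center}
\textit{From copies of an unknown state $\rho$ on $\mathbb C^d$, approximate $\Tr[\rho M_i]$ to within $\epsilon$\\ for all of the given POVM elements $M_1,\dots,M_m$.}
\end{center}
We care about both the number of copies and the running time. Each $M_i$ is given by a circuit, and an algorithm is \emph{efficient} if it runs in time polynomial in $m$, $1/\epsilon$ and the size of these circuits. In the following summary $\delta$ is constant.

Aaronson's algorithm uses $\tilde O(\log^4m\log d/\epsilon^4)$ copies. After work of Aaronson and Rothblum \cite{AR19} and of B\u adescu and O'Donnell \cite{BO21}, Chen, O'Donnell, Pelecanos and Wright \cite{COPW26} reached $\tilde O(\log m\sqrt{\log d}/\epsilon^3)$. These algorithms maintain a hypothesis state and take time at least polynomial in $d$.

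Sinha \cite{Sin25} avoided the hypothesis state. His algorithm couples the copies weakly to one pointer per observable. It is efficient and uses $O(\sqrt m\log m/\epsilon^2)$ copies in any dimension. The logarithm was removed in \cite{COPW26}.

Jeronimo, Huang and Liu \cite{JHL26}, and independently Grewal, Pelecanos, Spilecki, Tang and Wright \cite{GPSTW26}, then showed that $O(\log^2m/\epsilon^2)$ copies suffice in any dimension. Their measurements come from the minimax theorem, without an efficient implementation.

Most recently, Li \cite{Li26} gave an efficient algorithm that uses $O(\log^5m/\epsilon^2)$ copies. To our knowledge this is the best bound for efficient algorithms and arbitrary measurements. Two of its five logarithms pay for raising the measurement strength gradually, in $\Theta(\log m)$ steps. We show that the number of steps can instead be made doubly logarithmic in $m$ and $d$, at fixed accuracy. Below, $S$ is the von Neumann entropy in nats.

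\begin{theorem}\label{thm:main}
Let $0<\epsilon,\delta\le 1/2$, and let $M_1,\dots,M_m$ be POVM elements on $\mathbb C^d$, each given by a circuit with at most $W$ gates and qubits. Let $\Delta\ge1$ be a known upper bound on $\ln d-S(\rho)$. The choice $\Delta=\max\{1,\ln d\}$ is valid for every $\rho$. Put
\[
L=\ln\frac{2m}{\delta},\qquad \ell=\ln\left(\frac{2L}{\delta}\min\Big\{m,\frac\Delta\epsilon\Big\}\right).
\]
There is an algorithm that, with probability at least $1-\delta$, estimates every $\Tr[\rho M_i]$ to within $\epsilon$ from
\[
n=O\left(\frac{L^3\ell^2}{\epsilon^2}\right)
\]
copies of $\rho$. It has the following further properties:
\begin{itemize}
\item Its quantum and classical running time is $\mathrm{poly}(m,W,1/\epsilon,1/\delta)$.
\item It holds $O(L^2\ell^2/\epsilon^2)$ copies at a time.
\item Since $\ell=O(L)$, it uses $O(L^5/\epsilon^2)$ copies in every dimension.
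\end{itemize}
\end{theorem}

At constant $\delta$, this is asymptotically below Li's bound whenever $\log(\Delta/\epsilon)=o(\log m)$. If $\Delta/\epsilon\le\mathrm{polylog}(m)$, the bound is
\[
n=O\left(\frac{\log^3m\,(\log\log m)^2}{\epsilon^2}\right).
\]
For example, at constant accuracy, $2^{\sqrt N}$ measurements on an arbitrary $N$-qubit state need $\tilde O(N^{3/2})$ copies in place of $O(N^{5/2})$. The saving holds with no condition on $d$ for states of polylogarithmic entropy deficit, and for measurements of quasi-polynomial rank (Section~\ref{sec:other}).

The theorem has limits. It does not lower the exponent $5$ in the worst case over all dimensions: for unrestricted states with $m$ polynomial in the number of qubits, it only matches \cite{Li26}. It does not reach the $\log^2m$ bound of the inefficient measurements. When time $\mathrm{poly}(d)$ is affordable, the algorithm of \cite{COPW26} can use fewer copies. We also do not retain the read-once, constant-ancilla and noise-robust implementations of \cite{Sin25}.

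The key idea is as follows. Suppose we hold a prediction of all $m$ shadows, corrupted by Gaussian noise. We confine a fresh register by a very strong potential centered at the prediction, and measure everything sharply. The register can leave its true shadows only by moving in a direction correlated with the noise. A matrix Laplace transform bound limits this correlation by the register's entropy deficit, with no dependence on $m$. So the noise in each coordinate may be far larger than the signal, and such a poor prediction takes few steps to obtain.

Several ingredients come from earlier work. Analysing a pointer in its momentum basis is the viewpoint of \cite{Sin25}. Protecting a squared loss, sharing a pointer among retained registers, and stopping at the square of a uniform time are due to Li \cite{Li26}. Lemma~\ref{lem:step} is his argument, recast for Gaussian pointers. Passing from mean-square to uniform error by repeatedly reading nonlinear functions of sample means, at cost $\log^3m$, is an idea of \cite{JHL26}; we use a $\cosh$ potential for it. Our contribution is to cut off both ends of Li's sequence of steps. Lemma~\ref{lem:first} starts it at a strength that does not depend on $m$, and Lemmas~\ref{lem:kl} and~\ref{lem:last} finish it early.

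\paragraph{Other related works:} For Pauli observables, efficient two-copy algorithms appear in \cite{KGKB25,Li26}. In that setting Li also skips steps when the anticommutation matrix has small binary rank. That $O(\log d)$ random constraints determine most shadows goes back to \cite{Aar07}. Bounding overfitting by an information quantity is familiar from adaptive data analysis \cite{RZ16}.

\section{Preliminaries}

\paragraph{Quantum information notation.}
The letter $C$ denotes absolute constants, which may change from line to line. For a tuple of operators $X=(X_1,\dots,X_m)$, we write $y\cdot X=\sum_iy_iX_i$ and $X\Psi=(X_i\Psi)_i$. Norms and inner products of tuples are those of the direct sum, so $\norm{X\Psi}^2=\sum_i\norm{X_i\Psi}^2$. We write $\av{F}=\av{\Psi,F\Psi}$ when $\Psi$ is clear.

A \emph{pointer} is the system $L^2(\mathbb R^m)$, with positions $Y_i$ and momenta $P_i=-\ii\partial_i$. Appendix~\ref{app} replaces pointers by qubits. The Gaussian state of width $s$ is $\gamma_s(y)\propto\exp(-\norm y^2/4s^2)$. It is annihilated by each $Y_i+2\ii s^2P_i$, and its momenta are independent $\mathcal N(0,1/4s^2)$ variables. All our vectors are Schwartz functions of the pointer coordinates, which justifies the differentiations and integrations by parts below.

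\begin{lemma}\label{lem:pointer}
Let $A_i=Y_i+2\ii\sigma^2P_i$, let $\Psi$ be a unit vector of a pointer and another system, and let $b\in\mathbb R^m$. Let $F=F(Y)$ take Hermitian values on the other system, and be bounded with bounded derivatives. Then
\begin{align}
\norm{(Y-b)\Psi}^2&\le\norm{(A-b)\Psi}^2+2m\sigma^2,\label{eq:second}\\
\av{Y_iF}&=\mathrm{Re}\av{F\Psi,A_i\Psi}+\sigma^2\av{\partial_iF}.\label{eq:stein}
\end{align}
\end{lemma}
\begin{proof}
For the first claim, $(A_i-b_i)^\dagger(A_i-b_i)=(Y_i-b_i)^2+4\sigma^4P_i^2-2\sigma^2$. For the second, $\mathrm{Re}\av{FA_i}=\av{Y_iF}+\sigma^2\av{\ii[F,P_i]}$ and $\ii[F,P_i]=-\partial_iF$.
\end{proof}

\paragraph{Distributions and entropy.}
We use the following standard facts. Here $\KL$ is relative entropy in nats.
\begin{enumerate}
\item[(F1)] \emph{Variational inequalities.} For a Hermitian $\Gamma$ and a state $\omega$, $\Tr[\omega\Gamma]\le\ln\Tr\, e^\Gamma-S(\omega)$. For distributions $\pi,\pi'$ and a positive function $f$, $\E_\pi\ln f\le\KL(\pi\|\pi')+\ln\E_{\pi'}f$.
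\item[(F2)] \emph{Gaussian log-Sobolev inequality} \cite{Gro75}. If $\E f^2=1$ under $\mathcal N(b,\sigma^2I)$, then $\E[f^2\ln f^2]\le2\sigma^2\,\E\norm{\nabla f}^2$.
\item[(F3)] \emph{A consequence of Lieb's concavity theorem} \cite[Corollary 3.3]{Tro12}. For a fixed Hermitian matrix $H$ and a random Hermitian matrix $X$, $\E\,\Tr\, e^{H+X}\le\Tr\exp(H+\ln\E e^X)$.
\item[(F4)] \emph{Hoeffding's inequality} \cite{Hoe63}. The average of $h$ independent $[0,1]$ variables is more than $u$ from its mean with probability at most $2e^{-2hu^2}$.
\end{enumerate}

\begin{lemma}\label{lem:laplace}
Let $D_1,\dots,D_m$ be Hermitian $d'\times d'$ matrices, and let $w\sim\mathcal N(0,\sigma^2I)$. Then
\[
\E\,\Tr\exp\Big(\frac{w\cdot D}{2\sigma^2}-\frac{\sum_iD_i^2}{8\sigma^2}\Big)\le d'.
\]
\end{lemma}
\begin{proof}
Apply (F3) to $w_1,\dots,w_m$ in turn, using $\ln\E\, e^{w_iD_i/2\sigma^2}=D_i^2/8\sigma^2$.
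\end{proof}

\begin{lemma}\label{lem:sinh}
For real $x,x'$ and $u=|x-x'|$, we have $\cosh x'\le e^u\cosh x$ and
\[
(1-e^{-u})\cosh x\le|\sinh x-\sinh x'|\le(e^u-1)\cosh x .
\]
\end{lemma}
\begin{proof}
The function $\ln\cosh$ is $1$-Lipschitz. This gives the first claim, and integrating $\cosh$ from $x$ to $x'$ gives the second.
\end{proof}

\section{The Algorithm}

The algorithm makes repeated calls to a subroutine with small mean-square error. Until Section~\ref{sec:combine}, fix a state $\omega$ on $\mathbb C^{d'}$ and Hermitian operators $O_1,\dots,O_m$ of norm at most $B$. We call a copy of $\omega$ a \emph{register}; later it will be a block of copies of $\rho$. Set
\[
b_i=\Tr[\omega O_i],\qquad D_i=O_i-b_i,\qquad Q=\sum_iO_i^2,\qquad Q_b=\sum_iD_i^2 .
\]
The total variance is $V=\Tr[\omega Q_b]$, and the total second moment is $q=\Tr[\omega Q]=V+\norm b^2$.

\subsection{Main Idea}

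This subsection is informal. Our aim is to estimate $b$ with squared Euclidean error comparable to $V$.

Suppose we know $y=b+w$, where $w$ has independent $\mathcal N(0,\sigma^2)$ entries. While measuring a register, we can add a large multiple of $\sum_i(O_i-y_i)^2$ to the Hamiltonian. The expectation of this sum is then nearly conserved. Up to a scalar the sum equals $Q_b-2w\cdot D$. So $\av{Q_b}$, which bounds the squared drift of the shadows, can grow only if $\av{w\cdot D}$ grows too.

Cauchy--Schwarz controls this last term only when $\sigma^2\lesssim V/m$. But for $\av{w\cdot D}$ to be large, the register has to record information about $w$. Unitary evolution lets it record at most $\Lambda=\ln d'-S(\omega)$ nats. We will see that $\sigma^2\lesssim V/\Lambda$ therefore suffices.

At the other end, a measurement with noise $\sigma^2\gg q$ needs no prediction at all. Li's method reduces the noise by a constant factor per step, so about $J=\log(\Lambda q/V)$ steps connect the two ends. They cost a factor $J^2$ in copies. In our application $q/V$ is in effect polylogarithmic in $m$.

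\subsection{Estimation with a single pulse}

A \emph{pulse} acts on $k$ registers. It has a center $y\in\mathbb R^m$, a stiffness $\kappa>0$, a width $s>0$ and a duration $\tau\in(0,1]$. We prepare a new pointer $(Y',P')$ in the state $\gamma_s$ and apply
\begin{equation}\label{eq:pulse}
U_\tau=\exp\Big(-\ii\tau\sum_{r=1}^k\mathsf h^r\Big),\qquad
\mathsf h^r=\kappa\,(Q^r-2y\cdot O^r)+\frac1k\,P'\cdot O^r .
\end{equation}
The superscript $r$ names the register. The \emph{reading} is the outcome of measuring $Y'/\tau$, and its \emph{resolution} is $\sigma'=s/\tau$.

We attach to the reading the operators $A'=(Y'+2\ii s^2P')/\tau$. They have the form in Lemma~\ref{lem:pointer}, with position $Y'/\tau$, momentum $\tau P'$ and parameter $\sigma'$. Write $O^r(t)=U_t^\dagger O^rU_t$. The momentum $P'$ is conserved, and the velocity of $Y'$ is $\frac1k\sum_rO^r(t)$. Hence, if $\Psi$ is the initial vector including the new pointer,
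\begin{equation}\label{eq:read}
A'U_\tau\Psi=U_\tau Z(\tau)\Psi,\qquad Z(\tau)=\frac1{k\tau}\sum_{r=1}^k\int_0^\tau O^r(t)\,dt .
\end{equation}

\subsection{Algorithm for mean-square error}

The subroutine has parameters $R>0$ and $K,\Lambda\ge1$. Put
\[
T=\min\{m,\Lambda\},\qquad J=\lceil\log_2(KT)\rceil+2,\qquad\beta=\frac1{256},\qquad k=\frac{16J}\beta,\qquad\sigma_0=KR .
\]

\medskip\noindent\textbf{Algorithm 1} (mean-square estimation).
\begin{enumerate}
\item Let $\tau_1,\dots,\tau_J$ be the squares of independent uniform variables on $(0,1]$, and let $\sigma_j=\beta\sigma_{j-1}/\tau_j$. Redraw this schedule until $\sigma_J\le R/\sqrt T$ and all $\sigma_j\le256\sigma_0$.
\item Take $k$ fresh registers. Apply a pulse with center $0$, stiffness $1/\sigma_0^2$, width $\sigma_0$ and duration $1$. Call the reading $y_0$.
\item For $j=1,\dots,J$, apply to the same registers a pulse with center $y_{j-1}$, stiffness $1/(4\beta k\sigma_{j-1}^2)$, width $\beta\sigma_{j-1}$ and duration $\tau_j$. Call the reading $y_j$. Its resolution is $\sigma_j$.
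\item If $m\le\Lambda$, output $z=y_J$. Otherwise take one fresh register, and apply a pulse with center $y_J$, width $s=R/\sqrt m$, stiffness $Bm/(sR^2)$ and duration $1$. Output its reading $z$.
\end{enumerate}

\begin{theorem}\label{thm:ms}
If $q\le KR^2$ and $\ln d'-S(\omega)\le\Lambda$, then Algorithm 1 uses $O(J)$ registers and
\[
\E\norm{z-b}^2\le CJ\,(V+R^2).
\]
\end{theorem}

The proof occupies the next three subsections. We bound the perturbation in Steps 2 and 3, deduce that $y_J$ is close to Gaussian, and then analyse Step 4.

\subsection{The perturbation of the registers}

For the analysis, purify each register and defer the pointer measurements. The center of a pulse in Step 3 is then the position operator $Y$ of the previous reading. The joint vector is always invariant under permutations of the $k$ purified registers.

During a pulse the $\mathsf h^r$ commute with each other. Thus $O^r(t)$ is an operator on register $r$ that depends on the commuting parameters $Y$ and $P'$. Define
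\[
\chi(t)=\sum_i\int_0^t\av{\ii[O_i^1(u),O_i^1(t)]}\,du .
\]
By Duhamel's formula, the derivative of $O_i^1(t)$ with respect to the coefficient of $O_i^1$ in $\mathsf h^1$ is $\int_0^t\ii[O_i^1(u),O_i^1(t)]\,du$. Gaussian integration by parts in $P'$ therefore gives
\begin{equation}\label{eq:p}
\av{P'\cdot O^1(t)}=\frac{\chi(t)}{4s^2k}.
\end{equation}
Suppose the previous reading has resolution $\sigma$ and attached operators $A$. Then \eqref{eq:stein} gives in the same way
\begin{equation}\label{eq:y}
\av{Y\cdot O^1(t)}=\mathrm{Re}\av{O^1(t)\Psi,A\Psi}-2\kappa\sigma^2\chi(t).
\end{equation}

\begin{lemma}\label{lem:chi}
Let $X=b$ or $X=A$, and let $\eta_{\max}=\max_{0\le t\le1}\norm{(O^1(t)-X)\Psi}$. Then $|\chi(t)|\le4\eta_{\max}^2$ for $0\le t\le1$.
\end{lemma}
\begin{proof}
Let $G(t)=O^1(t)-O^2(t)$. By symmetry and the triangle inequality, $\norm{G(t)\Psi}\le2\eta_{\max}$. Operators of different registers commute at all times, so
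\[
2\Big|\sum_i\av{[O^1_i(u),O^1_i(t)]}\Big|=\Big|\sum_i\av{[G_i(u),G_i(t)]}\Big|\le2\norm{G(u)\Psi}\norm{G(t)\Psi}\le8\eta_{\max}^2 .\qedhere
\]
\end{proof}

Let $\Psi_j$ be the joint vector after the pulse that produces $y_j$, and let $A^{(j)}$ be attached to that reading. We follow two quantities:
\[
\nu_j=\|(A^{(j)}-b)\Psi_j\|,\qquad\eta_j=\|(O^1-A^{(j)})\Psi_j\| .
\]
The first compares the reading with the true shadows. The second compares it with the registers in their current state. Neither includes the intrinsic noise $m\sigma_j^2$ of the pointer.

\begin{lemma}[The first pulse]\label{lem:first}
Let $V_0=2V+128q^2/\sigma_0^2$. Then $\nu_0^2\le V_0$ and $\eta_0^2\le4V_0$.
\end{lemma}
\begin{proof}
Let $\eta(t)=\norm{D^1(t)\Psi}$, and let $\eta_{\max}$ be its maximum on $[0,1]$. Here $\mathsf h^1=\kappa Q^1+P'\cdot O^1/k$, with $\kappa=1/\sigma_0^2$ and $s=\sigma_0$. Conservation of $\mathsf h^1$, equation \eqref{eq:p} and Lemma~\ref{lem:chi} give
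\[
\av{Q^1(t)}=q-\frac{\chi(t)}{4k^2}\le q+\frac{\eta_{\max}^2}4 .
\]
Since $Q_b=Q-2b\cdot D-\norm b^2$, it follows that
\begin{equation}\label{eq:first}
\eta(t)^2\le V+\frac{\eta_{\max}^2}4+2|\av{b\cdot D^1(t)}| .
\end{equation}

To bound the last term, let $\Phi=e^{-\ii t\mathsf h^1}\Psi$. Duhamel's formula and the inequality $|e^{-\ii x}-1|^2\le2x$ for $x\ge0$ give
\[
\norm{\Phi-\Psi}\le\sqrt{2\kappa q}+\frac1k\int_0^t\big\|P'\cdot O^1e^{-\ii u\kappa Q^1}\Psi\big\|\,du
\le\frac{\sqrt{2q}}{\sigma_0}+\frac{\sqrt q}{2k\sigma_0}\le\frac{2\sqrt q}{\sigma_0}.
\]
In the middle step, the coordinates of $P'$ are independent and centered, and $e^{-\ii u\kappa Q^1}$ preserves $\av{Q^1}$. Since $\av{\Psi,b\cdot D^1\Psi}=0$,
\[
|\av{b\cdot D^1(t)}|\le\norm{\Phi-\Psi}\big(\norm{b\cdot D^1\Phi}+\norm{b\cdot D^1\Psi}\big)
\le\frac{2\sqrt q}{\sigma_0}\cdot2\norm b\eta_{\max}\le\frac{4q\,\eta_{\max}}{\sigma_0}.
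\]
Insert this in \eqref{eq:first} and use $8q\eta_{\max}/\sigma_0\le\eta_{\max}^2/4+64q^2/\sigma_0^2$. We obtain $\eta_{\max}^2\le V_0$.

Finally, \eqref{eq:read} gives $\nu_0=\norm{(Z(1)-b)\Psi}\le\eta_{\max}$ and $\eta_0=\norm{(O^1(1)-Z(1))\Psi}\le2\eta_{\max}$.
\end{proof}

\begin{lemma}[One step, after \cite{Li26}]\label{lem:step}
Fix $\tau_1,\dots,\tau_{j-1}$, and let $\tau_j$ be the square of a uniform variable. There is a function $\mu_j\ge0$ of $\tau_j$ such that
\[
\nu_j\le\nu_{j-1}+\mu_j,\qquad\E_{\tau_j}\Big[\eta_j^2+\tfrac12\mu_j^2\Big]\le\Big(1+\frac1J\Big)\eta_{j-1}^2 .
\]
\end{lemma}
\begin{proof}
Let $A=A^{(j-1)}$, $\sigma=\sigma_{j-1}$ and $\Psi=\Psi_{j-1}\otimes\gamma_s$. Put $v_r(t)=(O^r(t)-A)\Psi$. Its norm $\eta(t)$ does not depend on $r$, and $\eta(0)=\eta_{j-1}$. Substituting \eqref{eq:p} and \eqref{eq:y} into the conservation of $\mathsf h^1$ gives
\[
\eta(t)^2=\eta(0)^2-\Big(4\kappa\sigma^2+\frac1{4s^2k^2\kappa}\Big)\chi(t)=\eta(0)^2-\frac{\chi(t)}{8J}.
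\]
By Lemma~\ref{lem:chi}, $\eta_{\max}^2\le\eta(0)^2+\eta_{\max}^2/(2J)$. Hence $\eta_{\max}^2\le(1+1/J)\eta_{j-1}^2$.

Now let $\bar v=\frac1k\sum_rv_r$, let $u(\tau)=\frac1\tau\int_0^\tau\bar v(t)\,dt$, and let $\mu(\tau)=\norm{u(\tau)}$. Take $\mu_j=\mu(\tau_j)$. For $\tau_j=\tau$, equation \eqref{eq:read} gives
\[
\nu_j=\norm{(A-b)\Psi+u(\tau)}\le\nu_{j-1}+\mu(\tau).
\]
By \eqref{eq:read}, symmetry, and the identity $\bar v=u+\tau u'$, we also have
\[
\eta_j^2=\frac1k\sum_r\norm{v_r(\tau)-u(\tau)}^2=\eta(\tau)^2-2\,\mathrm{Re}\av{\bar v,u}+\norm u^2=\eta(\tau)^2-\frac{d}{d\tau}\big(\tau\mu(\tau)^2\big).
\]
The density of $\tau_j$ is $1/(2\sqrt\tau)$. Integrating by parts, the last derivative has expectation $\frac12\mu(1)^2+\frac12\E\mu_j^2$. The claim follows.
\end{proof}

\subsection{Distribution of $y_J$}

\begin{lemma}\label{lem:nu}
If $q\le KR^2$, the schedule drawn in Step 1 satisfies $\E\nu_J^2\le CJ(V+R^2)$.
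\end{lemma}
\begin{proof}
First take the $\tau_j$ independent, with no redrawing. Lemma~\ref{lem:step} gives $\E\eta_j^2\le3\eta_0^2$ for all $j\le J$. Summing its inequality over $j$ gives
\[
\frac12\sum_j\E\mu_j^2\le\eta_0^2+\frac1J\sum_j\E\eta_{j-1}^2\le4\eta_0^2 .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:first},
\[
\E\nu_J^2\le2\nu_0^2+2J\sum_j\E\mu_j^2\le(2+64J)V_0\le(2+64J)(2V+128R^2).
\]

Next, $\E\tau_j^{-1/4}=2$ and $\beta^{1/4}=1/4$, so $\E\sigma_j^{1/4}=2^{-j}\sigma_0^{1/4}$. Markov's inequality gives
\[
\Pr[\sigma_J>R/\sqrt T]\le2^{-J}(K\sqrt T)^{1/4}\le\frac14,\qquad\sum_{j\ge1}\Pr[\sigma_j>256\sigma_0]\le\frac14 .
\]
So a schedule is accepted with probability at least $1/2$. Conditioning on acceptance at most doubles $\E\nu_J^2$.
\end{proof}

The quantity $\nu_J$ controls more than the second moment of $y_J$. It also limits how far the noise in $y_J$ is from being Gaussian.

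\begin{lemma}\label{lem:kl}
For a fixed schedule, the law $\pi$ of $y_J$ satisfies
\[
\KL\big(\pi\,\|\,\mathcal N(b,\sigma_J^2I)\big)\le\frac{\nu_J^2}{2\sigma_J^2}.
\]
\end{lemma}
\begin{proof}
Let $\sigma=\sigma_J$. View $\Psi_J$ as a vector-valued function of the reading $y$, and write it as $\gamma_\sigma(y-b)\,\Xi(y)$. With $f(y)=\norm{\Xi(y)}$, the law $\pi$ has density $f^2$ with respect to $\mathcal N(b,\sigma^2I)$. Since $A^{(J)}=y+2\sigma^2\nabla$,
\[
(A^{(J)}-b)\Psi_J=2\sigma^2\gamma_\sigma(y-b)\,\nabla\Xi(y).
\]
Taking expectations under the Gaussian, $\nu_J^2=4\sigma^4\,\E\norm{\nabla\Xi}^2\ge4\sigma^4\,\E\norm{\nabla f}^2$. Now apply (F2).
\end{proof}

\subsection{Bounding deviation in the last pulse}

\begin{lemma}\label{lem:last}
Suppose $\ln d'-S(\omega)\le\Lambda$. For a fixed schedule, the reading of the pulse in Step 4 satisfies
\[
\E\norm{z-b}^2\le2V+4R^2+4\nu_J^2+8\sigma_J^2\Lambda .
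\]
\end{lemma}
\begin{proof}
Let $\sigma=\sigma_J$ and $w=y_J-b$. Let $\omega_{w,t}$ be the state of the fresh register at time $t$, given $w$, with the new pointer traced out. It is an average over $p\sim\mathcal N(0,I/4s^2)$ of unitary conjugates of $\omega$. By concavity of entropy,
\begin{equation}\label{eq:entropy}
S(\omega_{w,t})\ge S(\omega).
\end{equation}

For fixed $p$, the Hamiltonian is $\kappa(Q_b-2w\cdot D)+p\cdot O$ plus a scalar. The expectation of $p\cdot O$ changes by at most $2B\norm p_1$. The mean of this bound over $p$ is at most $Bm/s=\kappa R^2$. Since $\Tr[\omega D_i]=0$, conservation of energy gives
\[
\Tr[\omega_{w,t}(Q_b-2w\cdot D)]\le V+R^2 .
\]
Let $\Gamma(w)=w\cdot D/2\sigma^2-Q_b/8\sigma^2$. The last inequality is equivalent to
\begin{equation}\label{eq:gamma}
\Tr[\omega_{w,t}Q_b]\le2V+2R^2+8\sigma^2\,\Tr[\omega_{w,t}\Gamma(w)] .
\end{equation}
By (F1), \eqref{eq:entropy}, and Lemmas~\ref{lem:laplace} and~\ref{lem:kl},
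\[
\E_w\Tr[\omega_{w,t}\Gamma(w)]\le\E_w\ln\Tr\, e^{\Gamma(w)}-S(\omega)\le\frac{\nu_J^2}{2\sigma^2}+\ln d'-S(\omega).
\]
Thus \eqref{eq:gamma} yields, at every time $t$,
\[
\E_w\Tr[\omega_{w,t}Q_b]\le2V+2R^2+4\nu_J^2+8\sigma^2\Lambda .
\]
Finally, \eqref{eq:second}, \eqref{eq:read} and convexity of the squared norm give
\[
\E\big[\norm{z-b}^2\,\big|\,w\big]\le\int_0^1\Tr[\omega_{w,t}Q_b]\,dt+2ms^2 .
\]
Average over $w$ and use $ms^2=R^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ms}]
The schedule has $\sigma_J^2T\le R^2$. If $m\le\Lambda$, then \eqref{eq:second} gives $\E\norm{y_J-b}^2\le\E\nu_J^2+2R^2$. Otherwise Lemma~\ref{lem:last} gives $\E\norm{z-b}^2\le2V+12R^2+4\E\nu_J^2$. In either case, Lemma~\ref{lem:nu} completes the proof.
\end{proof}

\subsection{Combining everything together}\label{sec:combine}

We return to $\rho$ and write $\theta_i=\Tr[\rho M_i]$. We first halve the error of given estimates $r_{1,i}$, which are promised to satisfy $|r_{1,i}-\theta_i|\le2\epsilon$ for all $i$.

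Let $\clip_i$ be the projection onto the interval $I_i=[r_{1,i}-2\epsilon,\,r_{1,i}+2\epsilon]$. Take $\ell$ as in Theorem~\ref{thm:main}, and let $c\in(0,1)$ be a small absolute constant. Set
\[
N=\Big\lceil2\ln\frac{32m}\delta\Big\rceil,\qquad\alpha=\frac c\ell,\qquad h=\Big\lceil\frac{N^2}{\alpha\epsilon^2}\Big\rceil,\qquad F_t=8m\cdot2^t .
\]
A register is now $\omega=\rho^{\otimes h}$, whose entropy deficit is at most $h\Delta$. Let $H_i$ be the average of $M_i$ over the $h$ tensor factors.

\medskip\noindent\textbf{Algorithm 2} (halving the error). For $t=1,\dots,N-1$:
\begin{enumerate}
\item Let $\bar r_t=(r_1+\dots+r_t)/t$, and let $g_i(u)=\sinh\big(t(\clip_i(u)-\bar r_{t,i})/\epsilon\big)$.
\item Run Algorithm 1 on fresh registers, with
\[
O_i=g_i(H_i),\quad B=e^{4N},\quad R^2=\alpha F_t,\quad K=\frac{4N}{\alpha\delta},\quad\Lambda=h\Delta .
\]
Call its output $z$.
\item Set $r_{t+1,i}=\clip_i\big(\bar r_{t,i}+(\epsilon/t)\sinh^{-1}z_i\big)$.
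\end{enumerate}
Output $\bar r_N=(r_1+\dots+r_N)/N$.

\begin{theorem}\label{thm:halve}
Algorithm 2 uses $O(L^3\ell^2/\epsilon^2)$ copies of $\rho$. If the promise holds, then with probability at least $1-\delta$ we have $|\bar r_{N,i}-\theta_i|\le\epsilon$ for all $i$.
\end{theorem}
\begin{proof}
In each call, $T=\min\{m,h\Delta\}\le(2N^2/\alpha)\min\{m,\Delta/\epsilon\}^2$. Since $N=O(L)$,
\begin{equation}\label{eq:J}
J\le C\big(\ell+\ln(1/c)\big),\qquad J\alpha\le Cc\big(1+\ln(1/c)\big).
\end{equation}
The number of copies is $O(NJh)=O(L^3\ell^2/\epsilon^2)$.

For correctness, define
\[
x_{t,i}=\frac{t(\theta_i-\bar r_{t,i})}\epsilon,\qquad\Phi_t=\sum_i\cosh^2x_{t,i}.
\]
The promise gives $\Phi_1\le m\cosh^22\le F_1$. Fix a round $t$ and the history before it. Let $a_i=g_i(\theta_i)=\sinh x_{t,i}$.

We first bound the moments of the observables. The outcome of measuring $H_i$ on $\omega$ is an average of $h$ independent $[0,1]$ variables with mean $\theta_i$. By (F4), the variable $\xi_i=t|H_i-\theta_i|/\epsilon$ satisfies $\Pr[\xi_i>u]\le2e^{-2u^2/\alpha}$. As $\alpha\le1$, this gives
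\[
\E(e^{\xi_i}-1)^2\le\E\,\xi_i^2e^{2\xi_i}\le C\alpha .
\]
Clipping only moves $H_i$ closer to $\theta_i$. So Lemma~\ref{lem:sinh} gives
\begin{equation}\label{eq:mse}
V+\norm{b-a}^2=\sum_i\Tr[\omega(O_i-a_i)^2]\le C\alpha\Phi_t .
\end{equation}
For small $c$ it follows that $q\le2\norm a^2+2C\alpha\Phi_t\le4\Phi_t$.

If $\Phi_t\le NF_t/\delta$, then $q\le KR^2$. In that case Theorem~\ref{thm:ms} and \eqref{eq:mse} give
\begin{equation}\label{eq:round}
\E\norm{z-a}^2\le CJ\alpha\,(\Phi_t+F_t).
\end{equation}

Next we bound the growth of $\Phi$. Let $u_i=|\theta_i-r_{t+1,i}|/\epsilon$, so that $u_i\le4$ and $|x_{t+1,i}-x_{t,i}|=u_i$. The number $g_i(r_{t+1,i})$ is the projection of $z_i$ onto the interval $g_i(I_i)$, which contains $a_i$. By Lemma~\ref{lem:sinh},
\[
(1-e^{-tu_i})\cosh x_{t,i}\le|z_i-a_i|,\qquad\cosh^2x_{t+1,i}\le e^{2u_i}\cosh^2x_{t,i}.
\]
If $u_i\le1/5$, then $e^{2u_i}\le3/2$. If $u_i>1/5$, then $\cosh x_{t,i}\le6|z_i-a_i|$. Therefore
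\[
\Phi_{t+1}\le\tfrac32\Phi_t+36e^8\norm{z-a}^2 .
\]
By \eqref{eq:J} and \eqref{eq:round}, we can fix $c$ so that, whenever $\Phi_t\le NF_t/\delta$,
\[
\E[\Phi_{t+1}\mid\text{history}]\le\tfrac74\Phi_t+\tfrac14F_t .
\]

Let $\mathcal G_t$ be the event that $\Phi_j\le NF_j/\delta$ for all $j\le t$, with $\mathcal G_0$ the sure event. Since $F_{t+1}=2F_t$, induction gives $\E[\Phi_t\mathbf 1_{\mathcal G_{t-1}}]\le F_t$. By Markov's inequality, $\Pr[\mathcal G_{t-1}\setminus\mathcal G_t]\le\delta/N$. So $\mathcal G_N$ has probability at least $1-\delta$. On this event,
\[
2|x_{N,i}|\le\ln(4\Phi_N)\le N\ln2+\ln N+\ln\frac{32m}\delta\le2N
\]
for every $i$. This says that $|\theta_i-\bar r_{N,i}|\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j_0\ge0$ be the least integer with $2^{j_0}\epsilon\ge1/4$. Start with every estimate equal to $1/2$. For $j=j_0,\dots,0$, run Algorithm 2 on the current estimates, with accuracy $2^j\epsilon$ and failure probability $2^{-j-1}\delta$. The first promise holds trivially, and each successful run supplies the next one. The total failure probability is at most $\delta$. The number of copies is at most
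\[
C\sum_{j\ge0}\frac{(L+j+1)^3(\ell+j+1)^2}{4^j\epsilon^2}=O\Big(\frac{L^3\ell^2}{\epsilon^2}\Big).
\]
The claims about time and memory are checked next.
\end{proof}

\subsection{Other properties}\label{sec:other}

\paragraph{Gate complexity:} We have $2^J=O(KT)$ and $B=e^{4N}$, both polynomial in $m,1/\epsilon,1/\delta$. An accepted schedule has $\beta^J\sigma_0\le\sigma_j\le256\sigma_0$ and $\tau_j=\beta\sigma_{j-1}/\sigma_j$. So every stiffness, width and duration is polynomially bounded, as is its reciprocal. Appendix~\ref{app} turns each such pulse into a circuit of polynomial size. Between pulses, the classical work consists of averaging, clipping and elementary functions.

\paragraph{Memory:} Only classical data pass between calls to Algorithm 1. One call holds $O(Jh)=O(L^2\ell^2/\epsilon^2)$ copies of $\rho$. Each pointer is measured before the next is prepared.

\paragraph{Very small failure probability:} The coordinatewise median of $r$ runs, each failing with probability at most $\delta_0$, fails with probability at most $(4\delta_0)^{r/2}$. Taking $\delta_0=1/8$ multiplies the constant-confidence cost by $O(\log(1/\delta))$. Taking $\delta_0=1/(8m)$ gives $O(\log^4(2m)\log(2m/\delta)/\epsilon^2)$ copies, which matches \cite[Theorem 2]{Li26} for every $\delta$. In both cases the time is polynomial in $\log(1/\delta)$.

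\paragraph{Measurements of bounded rank:} Let $\Pi$ project onto the support of $\sum_iM_i$. Every pulse commutes with $\Pi$ on each copy, and acts trivially on that copy within the complement of $\Pi$. So the output distribution is unchanged if this complement is collapsed to one dimension. Hence $d$ may be replaced by $1+\sum_i\mathrm{rank}(M_i)$ when choosing $\Delta$. Suppose the ranks are at most $2^{\mathrm{polylog}(m)}$ and $1/\epsilon\le\mathrm{polylog}(m)$. Then $O(\log^3m\,(\log\log m)^2/\epsilon^2)$ copies suffice at constant confidence, for every state in every dimension.

\appendix
\section{Implementation details}\label{app}

In this appendix, ``polynomial'' means polynomial in $m,W,1/\epsilon,1/\delta$. There are polynomially many pulses. It suffices to run the algorithm with $\epsilon/2$ and $\delta/2$, and to implement each pulse to within a small inverse-polynomial error $\zeta$ in diamond norm.

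A schedule is found within $O(\log(1/\zeta))$ attempts, except with probability $\zeta$. By \eqref{eq:second} and \eqref{eq:read}, a reading of resolution $\sigma$ has expected squared norm at most $mB^2+2m\sigma^2$. So it is polynomially bounded, except with probability $\zeta$. We abort on these exceptional events.

\paragraph{The observables.} The circuit for $M_i$, run coherently together with its inverse, gives a block encoding of $M_i$. A linear combination gives one of $H_i$. The function $g_i$ has polynomially bounded size and Lipschitz constant. By Jackson's theorem it is approximated on $[-1,1]$, to any inverse-polynomial error, by a polynomial of polynomial degree.

Block encodings of sums, products and bounded polynomials of Hermitian operators can be built with polynomial overhead. A block-encoded Hamiltonian can be simulated at cost polynomial in its normalization, the evolution time and the inverse error \cite{GSLW19}. Therefore, for bounded $y$ and a binary register holding a bounded momentum $p$, we can implement the unitary $U(p)$ obtained from \eqref{eq:pulse} by setting $P'=p$. The ancillas return to their initial state up to error $\zeta$, so they do not count towards $d'$.

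\paragraph{The pointer.} Work in the momentum representation, on a grid of mesh $\lambda$ with $G$ cells per coordinate. Replace the Gaussian by a product of normalized step functions on this grid, and replace $U(p)$ by its value at the center of each cell. We have $\norm{U(p)-U(p')}\le B\norm{p-p'}_1$. So polynomial values of $G$ and $1/\lambda$ make the resulting change at most $\zeta$ in norm, for every unit input vector. Each coordinate of the pointer is now a register of $\log_2G$ qubits, whose initial state can be prepared with $\mathrm{poly}(G)$ gates.

Position can be measured exactly on this register. Take one coordinate, with vector-valued cell amplitudes $c_j$. The variable $\varphi=\lambda Y'$ has density
\[
\frac1{2\pi}\Big\|\sum_jc_je^{\ii j\varphi}\Big\|^2\mathrm{sinc}^2(\varphi/2),
\qquad\text{where}\quad\sum_{l\in\mathbb Z}\mathrm{sinc}^2(\varphi/2+\pi l)=1 .
\]
To sample $\varphi$ modulo $2\pi$, apply the phases for a uniformly random offset in $[0,2\pi/G)$, apply the quantum Fourier transform, and measure. Then draw the multiple of $2\pi$ classically from the $\mathrm{sinc}^2$ weights.

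\paragraph{Precision.} Each Hamiltonian, and the final output, is a Lipschitz function of the earlier readings and the schedules, with a polynomial Lipschitz constant. Keeping polynomially many bits of all classical data therefore adds error at most $\zeta$. This completes the proof of the running time in Theorem~\ref{thm:main}.

\end{document}
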